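# Undirected Sum-networks: Dependency of the Capacity on the Characteristic under Interactive Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a directed acyclic sum-network can depend on the characteristic of the finite field. We ask whether this remains possible when every link is two-way and every source is also a terminal. We show that it does, in networks with relays that may compute. For every finite or co-finite set of primes we construct an undirected sum-network whose capacity equals the bound imposed by the links of a single source if the characteristic is in the set, and is strictly smaller otherwise. This holds for both half-duplex and full-duplex links. The converse covers non-linear codes with vanishing error and any number of rounds on a fixed schedule. More generally, every loopless matroid gives a network that meets this bound in characteristic $p$ if and only if the matroid is almost multilinear over $\mathbb F_p$.

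## I. Introduction

Network coding [1] allows the nodes of a network to combine the symbols they receive, and linear combinations suffice for multicast [2]. For more general demands, the best rate of linear codes can depend on the characteristic of the field [3]. As long as the terminals demand source messages, however, the capacity under arbitrary codes does not depend on the alphabet [4].

In a sum-network [5], every terminal demands the sum of the source messages, so the field is part of the problem. Rai and Dey [6] showed that any finite or co-finite set of primes is the set of characteristics over which some sum-network is linearly solvable. Das and Rai [7] extended this from rate one to every positive rational rate. Tripathy and Ramamoorthy [8] showed that the capacity under arbitrary codes can be one in one characteristic and close to zero in another.

All these networks are directed and acyclic. Their converse proofs use the fact that a bottleneck edge hears only the sources upstream of it. It is therefore natural to ask whether the dependence on the characteristic comes from one-way communication. We consider the setting in which no direction is left: the links are undirected, the nodes may interact, and every source is also a terminal. We call such a source a *host*.

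Network coding on undirected graphs was studied in [9], and function computation on them in [10]. The task of giving every host the sum is known as All-Reduce. Zhou and Sun [11] bound its rate by cuts and tree packings when every node is a host. Reference [12] compares it with reduction followed by broadcast for several types of switches. To our knowledge, no two-way network was known whose All-Reduce capacity depends on the field.

There is some reason to expect that none exists. Let $\lambda$ be the least number of links that separate two hosts. With full-duplex links, one host can multicast linearly to the others at any rate below $\lambda$, and the transposed code adds up the inputs at that host. Over every field the capacity therefore lies between $\lambda/2$ and the cut-set bound $\lambda$, so the unbounded ratios of [8] disappear. Nor can cuts force a link to be used in a chosen direction, because the transpose of a linear solution is a solution with all directions reversed.

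We show that the dependence nevertheless survives. From a configuration of points with prescribed dependencies and bases, we build a network in which every host has $2R$ unit links. Its full-duplex capacity is $2R$, and its half-duplex capacity is $R$, exactly when the configuration is almost representable in the characteristic of the field (Theorem 2). For matroids this is almost multilinearity in the sense of [13]. Every finite or co-finite set of primes arises in this way (Theorem 3). The integer $R$ is determined by the configuration, and we give no explicit bound on the loss in the other characteristics.

Several ingredients come from earlier work. Directed networks were built from matroids in [14]. Our relay graph carries a code and a second code with dual local constraints, as in Forney's normal realizations [15]. Adding traffic to control the use of undirected links goes back to [16]. Sumset estimates were used in a converse for distributed linear computation in [17]. Here we use the polynomial Freiman–Ruzsa theorem [18].

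Section II contains the definitions. Section III constructs the network and its code, and Section IV proves the converse. Section V treats finite and co-finite sets of primes, and Section VI concludes the paper.

## II. Preliminaries

An *undirected sum-network* is a connected multigraph whose nodes are $m\ge2$ *hosts* and any number of *relays*. Let $\mathbb F$ be a finite field of characteristic $p$. Host $k$ holds $X_k\in\mathbb F^r$. The inputs are independent and uniform, and every host demands $S=\sum_kX_k$.

A code is a finite list of messages. The link, direction and finite alphabet of each message are fixed in advance. Its value is any function of the messages its sender has already received and of the sender's input, if it has one. Its *size* is the logarithm, to base $|\mathbb F|$, of the cardinality of its alphabet. At the end, each host estimates $S$.

In an $(r,l)$ *half-duplex* code, the messages on each link have total size at most $l$. In an $(r,l)$ *full-duplex* code, this bound applies to each direction separately. The capacities $C_{\rm half}$ and $C_{\rm full}$ are the suprema of the rates $r/l$ achievable with arbitrarily small error probability. The codes we construct are linear and make no errors, so our theorems also hold for the linear and zero-error capacities.

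An $(r,l)$ full-duplex code is an $(r,2l)$ half-duplex code, so
$$C_{\rm full}\le2C_{\rm half}.\tag{1}$$
Conversely, take a linear $(r,l)$ half-duplex solution, reverse its messages and their order, and transpose its local maps. This transposes the transfer matrix [6, Lemma 6]. All blocks of that matrix are identities, so we get another solution. Running the two on separate inputs gives a linear $(2r,l)$ full-duplex solution.

We will consider sequences of objects with a parameter $\ell\to\infty$. We write $A\approx B$ if $A-B=o(\ell)$, and $A\lesssim B$ if $A\le B+o(\ell)$. We pass to subsequences whenever limits are needed. A vector $\mu$ is identified with the *additive* set function $\mu(U)=\sum_{v\in U}\mu(v)$.

A *configuration of rank $d\ge1$* consists of:

1. a finite set $\Pi$ of *points*;
2. a family of subsets $y\subseteq\Pi$, called *flats*, with integers $1\le d_y\le d$, where $\Pi$ itself is a flat and $d_\Pi=d$;
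3. a family of $d$-element subsets, called *bases*, which covers $\Pi$.

A *representation* over $\mathbb F$ assigns a vector of $\mathbb F^d$ to each point, so that each flat $y$ has rank at most $d_y$ and each basis has rank $d$. The configuration is *almost representable in characteristic $p$* if there is a sequence of families $(P_x)_{x\in\Pi}$ of subspaces over $\mathbb F_p$ such that
$$\dim P_x\approx\ell,\qquad \dim\sum_{x\in y}P_x\lesssim d_y\ell,\qquad \dim\sum_{x\in B}P_x\approx d\ell\tag{2}$$
for all points $x$, flats $y$ and bases $B$.

A nonempty loopless matroid gives a configuration: take all its bases, and take all nonempty subsets as flats, with their ranks. Condition (2) then says that the matroid is almost multilinear over $\mathbb F_p$ [13].

We use two results on subsets of $\mathbb F_p^n$. Let $\mathsf E(A,B)$ count the solutions of $a+b=a'+b'$ with $a,a'\in A$ and $b,b'\in B$. Let $A$ be nonempty and $K\ge2$. The implied constants depend only on $p$.

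- **Balog–Szemerédi–Gowers** [19, Section 2.5]. If $\mathsf E(A,A)\ge|A|^3/K$, then some $A'\subseteq A$ has $|A'|\ge K^{-O(1)}|A|$ and $|A'+A'|\le K^{O(1)}|A'|$.
- **Polynomial Freiman–Ruzsa** [18, Theorem 1.1]. If $|A+A|\le K|A|$, then $A$ is covered by $K^{O(1)}$ cosets of a subspace of cardinality at most $|A|$.

## III. An undirected sum-network which meets the cut-set bound if a given configuration is almost representable

Fix a configuration of rank $d$. We construct a network $\mathcal N$ from it. The set $\Gamma$ of relays has a node for each point, a node for each flat, and four more nodes $a,b,z,\tau$. Put $d_x=1$ for each point $x$, and $d_a=d_b=d_z=d_\tau=d$.

A *bundle* $(v,w)$ consists of $d_v$ parallel undirected links between $v$ and $w$. We call $v$ its lower end and $w$ its upper end. The bundles are:

1. $(v,a)$ and $(v,b)$, for every $v\in\Gamma\setminus\{a,b\}$;
2. $(v,\tau)$, for every point or flat $v$;
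3. $(x,y)$, for every flat $y$ and every point $x\in y$.

For $U\subseteq\Gamma$, write $U^c=\Gamma\setminus U$ and $d(U)=\sum_{v\in U}d_v$. Let $e(U)$ be the number of links inside $U$, and $\operatorname{cut}(U)$ the number between $U$ and $U^c$. Put $\deg(v)=\operatorname{cut}(\{v\})$ and
$$R=d(\Gamma)+e(\Gamma)-d.$$

A *frame* is a set of bundles of one of two kinds.

- In a *tree frame*, each node other than $a,b$ chooses one bundle of which it is the lower end, except that one of $z,\tau$ chooses both such bundles.
- The *frame of a basis $B$* consists of all the bundles $(v,a)$, together with the bundles $(x,b)$ for $x\in B$.

Every frame contains $d(\Gamma)-d$ links.

A host is specified by two vectors on $\Gamma$.

- The vector $J$ is either the indicator of a basis, or has $d_v$ at one node $v$ and $d-d_v$ at another node $w\in\{a,b,z\}$, and is zero elsewhere.
- To obtain $J'$, choose a frame and assign every bundle outside it to one of its two ends. Then $J'(v)$ is the number of links assigned to $v$.

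For every pair $(J,J')$ there are two hosts, called *twins*. The *deficit* of such a host $k$ is $D_k=J+J'$. Let $\operatorname{up}(v)$ be the number of links with upper end $v$. The remaining links of $\mathcal N$ are:

4. $h_k(v)=\bar h(v)-D_k(v)$ links between host $k$ and relay $v$, where $\bar h(v)=d_v+\operatorname{up}(v)+\deg(v)$.

These numbers are non-negative, since $J(v)\le d_v$ and $J'(v)\le\deg(v)$. We have $D_k(\Gamma)=e(\Gamma)-d(\Gamma)+2d$ and $\bar h(\Gamma)=d(\Gamma)+3e(\Gamma)$. Hence every host has exactly $2R$ links.

A nonempty proper subset $U$ of $\Gamma$ is *tight* if there are hosts $i,j$ with
$$h_j(U)-h_i(U)=\operatorname{cut}(U).$$
We then call $i$ *low* and $j$ *high* for $U$. The complement of a tight set is tight, with the roles exchanged. A *cone with apex $v$* is a set $U\subseteq\Gamma\setminus\{a,b\}$ containing $v$ such that $(u,v)$ is a bundle for every other $u\in U$.

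**Claim 1.** *Each of the following sets $U$ is tight, and has a high host whose deficit on $U$ is*
$$\nu_0(U)=e(U)-d(U)+\kappa(U):$$

1. *a set containing exactly one of $a,b$, with $\kappa(U)=d$;*
2. *a cone with apex $v$, with $\kappa(U)=d_v$;*
3. *the complement of a cone with apex $v$, with $\kappa(U)=2d-d_v$.*

*In particular, every singleton is tight and has $\nu_0=0$.*

*Proof.* Suppose that $a\in U$ and $b\notin U$; the other case is symmetric. Let the nodes in $U$ choose their bundle to $a$, let those outside choose their bundle to $b$, and let $z$ choose both. This frame has $d(U)-d$ links inside $U$ and $d$ links across the cut.

For host $j$, assign all other crossing bundles to their ends outside $U$, and put $J(b)=d$. Then $D_j(U)=e(U)-d(U)+d$. For host $i$, assign them to their ends inside $U$, and put $J(a)=d$. The deficit on $U$ grows by $(\operatorname{cut}(U)-d)+d$, as required.

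Now let $U$ be a cone with apex $v$. It cannot contain both $z$ and $\tau$. Let the nodes of $U\setminus\{v\}$ choose their bundle to $v$, and let all other nodes choose their bundle to $a$. Let one of $z,\tau$ outside $U$ also choose its bundle to $b$. This frame has $d(U)-d_v$ links inside $U$, $d(U^c)-d$ links inside $U^c$, and $d_v$ links across the cut.

For host $j$, assign the other crossing bundles outside $U$, and put $J(a)=d$. For host $i$, assign them inside $U$, and put $J(v)=d_v$ and $J(a)=d-d_v$. Then $D_i(U)-D_j(U)=\operatorname{cut}(U)$, and
$$D_j(U)=e(U)-d(U)+d_v,\qquad D_i(U^c)=e(U^c)-d(U^c)+2d-d_v.\qquad\blacksquare$$

**Claim 2.** *If the configuration has a representation over $\mathbb F$, then $\mathcal N$ has a linear $(R,1)$ half-duplex solution and a linear $(2R,1)$ full-duplex solution over $\mathbb F$. If it is almost representable in characteristic $p$, then linear solutions approach these rates over every finite field of characteristic $p$.*

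*Proof.* By Section II, it suffices to treat half-duplex codes. Given a representation, put $E=\mathbb F^d$. Choose subspaces $E_v\subseteq E$ of dimension $d_v$ such that $E_x$ is spanned by the vector of $x$, and $E_v\subseteq E_w$ for every bundle $\beta=(v,w)$. For such a bundle put $E_\beta=E_v$.

Let $\mathcal A$ be the space of all families of linear functionals $g_v$ on $E_v$ and $g_\beta$ on $E_\beta$. Let $\mathcal A_0$ consist of the families obtained by restricting a single functional $g$ on $E$. Then $\mathcal A/\mathcal A_0$ has dimension $R$, and we use it as the message space. The component $g_v$ belongs to relay $v$, and the component $g_\beta$ belongs to the upper end of $\beta$.

In the first round, each host chooses a representative of its input, linearly, as follows.

- If $J$ is the indicator of a basis $B$, it makes $g_x=0$ for all $x\in B$.
- If $J$ is given by nodes $v,w$, it makes $g_v=0$. It uses the remaining $d-d_v$ degrees of freedom to put $g_w$ in a fixed subspace of dimension $d_v$.

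The host sends each relay $u$ its components, which takes $d_u+\operatorname{up}(u)-J(u)$ symbols. The relays add what they receive. Together they now hold a representative $(g_v,g_\beta)$ of $S$.

In the second round, for each bundle $\beta=(v,w)$, relay $w$ sends $g_\beta$ to $v$. The two ends compute
$$g_\beta-g_w|_{E_v}\quad\text{at }w,\qquad\qquad g_v-g_\beta\quad\text{at }v.\tag{3}$$

In the third round, each host receives both values (3) for every bundle of its frame. For every other bundle, it receives the value from the end to which the bundle is not assigned. This takes $\deg(u)-J'(u)$ symbols from relay $u$. Thus every link of $\mathcal N$ carries one symbol in total.

We check that the values received by a host have common kernel $\mathcal A_0$. They clearly vanish on $\mathcal A_0$. If they all vanish, then $g_v=g_w|_{E_v}$ on every bundle of the frame. For either kind of frame, this gives $g_a=g_b$, and then $g_v=g_a|_{E_v}$ for all $v$. Either value in (3) now gives $g_\beta=g_a|_{E_\beta}$. So every host recovers $S$.

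Given subspaces as in (2), put $E=\sum_xP_x$ and $E_x=P_x$. Put $E_v=E$ for $v=a,b,z,\tau$, and choose $E_y$ between $\sum_{x\in y}P_x$ and $E$ with $\dim E_y\approx d_y\ell$. Use the same code. For a basis $B$, the map $\bigoplus_{x\in B}E_x\to E$ now has kernel and cokernel of dimension $o(\ell)$, so a host may have to send and receive $o(\ell)$ additional symbols.

Every count above is thus multiplied by $\ell$, up to an excess of $o(\ell)$, which can be routed along any path. The rate tends to $R$. The code is $\mathbb F_p$-linear, so it extends to every finite field of characteristic $p$. $\blacksquare$

## IV. The network meets the cut-set bound only if the configuration is almost representable

We first extract subspaces from an arbitrary code of rate close to $R$. We then find the configuration among these subspaces. The first step needs the following lemma.

**Lemma 1.** *Let $V=\mathbb F_p^n$, $N=|V|$ and $L\ge2$. Let $\Theta\subseteq V\times V$ have at least $N^2/L$ elements. Let $f$ and $g$ be functions on the first and second projections of $\Theta$, whose fibres have at most $M$ elements. Suppose that $g$ takes at most $LN/M$ values, and that $(g(y),x+y)$ determines $f(x)$ for $(x,y)\in\Theta$.*

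*Then there are a subspace $K$ with $|K|\le2L^3M$, and a set of at least $L^{-O(1)}N$ elements of the first projection, on which $f(x)$ determines $x+K$.*

*Proof.* Let $c_f(t)$ count the pairs $(x,x')$ with $f(x)=f(x')$ and $x-x'=t$, and define $c_g$ likewise. Each of these functions is at most $N$ and has sum at most $NM$.

The map $(x,y)\mapsto(g(y),x+y)$ takes at most $LN^2/M$ values. By Cauchy–Schwarz, at least $N^2M/L^3$ pairs of elements of $\Theta$ have the same image. Such a pair has $f(x)=f(x')$, $g(y)=g(y')$ and $x-x'=y'-y$. Hence
$$\sum_tc_f(t)c_g(t)\ge N^2M/L^3.$$

Put $\Delta=\{t:c_f(t)\ge N/(2L^3)\}$. Then $|\Delta|\le2L^3M$ and $\sum_{t\in\Delta}c_g(t)\ge NM/(2L^3)$. So some fibre $B$ of $g$ contains at least $M^2/(2L^4)$ pairs with difference in $\Delta$. Two more applications of Cauchy–Schwarz give
$$\mathsf E(B,\Delta)\ge\frac{M^3}{4L^8},\qquad \mathsf E(\Delta,\Delta)\ge\frac{\mathsf E(B,\Delta)^2}{\mathsf E(B,B)}\ge\frac{M^3}{16L^{16}}.$$

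By the two results quoted in Section II, there is a subspace $K$ with $|K|\le|\Delta|$ such that some coset $t_0+K$ contains $L^{-O(1)}M$ elements of $\Delta$. Therefore at least $L^{-O(1)}NM$ pairs $(x,x')$ in a common fibre of $f$ satisfy $x\in x'+t_0+K$.

From each fibre $A$ of $f$, keep a largest subset $A'$ that lies in one coset of $K$. The number of these pairs is at most $M\sum_A|A'|$. Hence the union of the sets $A'$ has the required size. $\blacksquare$

**Claim 3.** *The network $\mathcal N$ has $C_{\rm half}\le R$. Suppose that equality holds over a field of characteristic $p$. Then there are nondecreasing supermodular functions $\nu,\nu'$ on the subsets of $\Gamma$, vanishing at $\emptyset$, with the following properties. Write $\sigma(W)=\nu(\Gamma)-\nu(W^c)$ and $\sigma'(W)=\nu'(\Gamma)-\nu'(W^c)$.*

**(A)** *There is a sequence of $\mathbb F_p$-spaces $C_v$ and subspaces $\mathcal Z\subseteq\bigoplus_{v\in\Gamma}C_v$ such that the space $\mathcal Z(W)$ of elements of $\mathcal Z$ supported in $W$ has dimension $\approx\nu(W)\ell$, for every $W$.*

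**(B)** *For every set $W$ and host $k$,*
$$\nu(W)+\nu'(W)\le D_k(W)\le\sigma(W)+\sigma'(W).$$
*If $W$ is tight, the first inequality is an equality for a high host, and the second for a low host.*

**(C)** *There are additive functions $\mu,\mu'$ such that every tight $U$ satisfies*
$$\sigma(U)=\nu'(U)-e(U)+\mu(U),\qquad \sigma'(U)=\nu(U)-e(U)+\mu'(U).$$

*Proof.* Take half-duplex codes with error probability tending to zero and $\liminf r/l\ge R$. Identify $\mathbb F^r$ with $V=\mathbb F_p^n$, measure sizes and entropies to base $p$, and put $\ell=l\log_p|\mathbb F|$. By repeating each code a slowly growing number of times, we may assume that $\ell\to\infty$.

Let $T_{k,U}$ be the list of all messages, in both directions, between host $k$ and the relays in $U$. Put $T_k=T_{k,\Gamma}$ and $T_U=(T_{k,U})_k$. We call random variables *nearly independent* if their joint entropy is $\approx$ the sum of their entropies.

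*Step 1: the links of one host.* By Fano's inequality, $n=O(\ell)$ and the messages entering host $k$ have total size $\gtrsim n$.

The list $T_k$ is the transcript of a two-party protocol between host $k$ and the rest of the network. So, given $T_k$, the input $X_k$ is independent of the other inputs. Those inputs and $T_k$ determine the output of another host, and hence $H(X_k\mid T_k)\approx0$. The output of host $k$ then gives $H(S\mid T_k)\approx0$. Thus
$$2n=H(X_k,S)\lesssim H(T_k)\le2R\ell.$$
This proves $C_{\rm half}\le R$. It also gives $n\approx R\ell$ and $H(T_k\mid X_k,S)\approx0$. The messages leaving a host therefore have total size $\lesssim n$.

Call a set $\Omega\subseteq V^m$ of inputs *large* if $\log|\Omega|\approx mn$. From now on, entropies refer to the uniform distribution on a large set, which we shrink finitely many times. If $H(A\mid B)\approx0$, we can shrink the set so that $B$ determines $A$. To do so, keep the inputs at which $A$ takes a chosen most likely value given $B$. They have probability at least $p^{-H(A\mid B)}$.

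We begin by shrinking so that $T_k$ and $(X_k,S)$ determine each other, for every $k$. On every large subset we then have $H(T_{k,U})\approx h_k(U)\ell$, and any $m-1$ of the $T_k$ are nearly independent given $S$.

*Step 2: tight sets.* This step is valid on every large subset. Let $s(U)$ be the total size of the messages from hosts to $U$, and let $t(U)$ be that of the messages from $U^c$ to $U$. These messages determine $T_U$, so
$$H(T_U)\le s(U)+t(U),\qquad s(\Gamma)\lesssim mn,\qquad t(U)+t(U^c)\le\operatorname{cut}(U)\ell.\tag{4}$$

Let $U$ be tight, with low host $i$ and high host $j$. Put $A_k(U)=H(T_{k,U}\mid S)$. Then
$$I(T_U;S)\gtrsim h_j(U)\ell-A_j(U),\qquad H(T_U\mid S)\gtrsim\sum_{k\ne i}A_k(U).\tag{5}$$
The same holds for $U^c$, with $i$ and $j$ exchanged. Put $\varepsilon_k=A_k(U)+A_k(U^c)-n$, so that $\varepsilon_k\gtrsim0$. Since $h_j(U)+h_i(U^c)=2R+\operatorname{cut}(U)$, adding the four inequalities gives
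$$H(T_U)+H(T_{U^c})\gtrsim mn+\operatorname{cut}(U)\ell+\sum_{k\ne i,j}\varepsilon_k.$$

By (4), the left side is $\lesssim mn+\operatorname{cut}(U)\ell$. So every inequality in (4) and (5) is an equality up to $o(\ell)$, and $\varepsilon_k\approx0$ for $k\ne i,j$. Using the twins of $i$ and $j$ instead, we get $\varepsilon_k\approx0$ for all $k$.

The second inequality in (5) holds with any host in place of $i$. Equality for $i$ therefore gives
$$H\big(T_{i,U}\mid S,(T_{k,U})_{k\ne i}\big)\approx0,\qquad A_i(U)\lesssim A_k(U)\ \text{ for all }k.\tag{6}$$

All singletons are tight. Hence, given $S$, each $T_{k,v}$ is nearly independent of the rest of $T_k$. By the chain rule, $\sum_vA_k(v)\approx n$.

*Step 3: fixing the entropies.* Consider the random integers
$$\lambda_k(v)=\lceil-\log\Pr(T_{k,v}\mid S)\rceil.$$
Their sum over $k$ and $v$ has mean $\Lambda\approx mn$. By Markov's inequality, this sum is at most $\Lambda+1$ with probability at least $1/(\Lambda+1)$. Only polynomially many vectors $(\lambda_k(v))$ have such a sum. We may therefore shrink to a large set on which every $\lambda_k(v)$ is constant and their sum is $\lesssim mn$.

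For each value of $S$, the list $T_{k,v}$ now takes at most $p^{\lambda_k(v)}$ values. Put $\alpha_k(v)=\lim\lambda_k(v)/\ell$. Since $A_k(\Gamma)\approx n$ for every $k$, it follows that $\alpha_k(\Gamma)=R$ and that $A_k(W)\approx\alpha_k(W)\ell$ for all $W$.

On the present set, define
$$\rho'(W)=\lim\frac1\ell\,I\big((T_{k,W})_{k\ne1};S\big)=\lim\frac1\ell\,H\big((T_{k,W})_{k\ne1}\big)-\sum_{k\ne1}\alpha_k(W).$$
The first expression is nondecreasing in $W$, and the second is submodular. Also $\rho'(\Gamma)=R$, and
$$\rho'(W)\ge h_k(W)-\alpha_k(W)\qquad(k\ne1).\tag{7}$$
By Step 2, equality holds in (7) if $W$ is tight and $k$ is high. Because of the twins, a high host other than host 1 always exists. So $\rho'(U)=\lim I(T_U;S)/\ell$ for tight $U$.

The net inflow $t(U)-t(U^c)$ is additive in $U$. Hence so is
$$\mu_0(U)=\lim\frac1\ell\Big(s(U)+\frac{t(U)-t(U^c)}2\Big)-\sum_k\alpha_k(U).$$
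The equalities in (4) and (5) give $\mu_0(\Gamma)=0$ and, for tight $U$ with low host $i$,
$$\rho'(U)-\alpha_i(U)=\tfrac12\operatorname{cut}(U)+\mu_0(U).\tag{8}$$

*Step 4: finding subspaces.* Choose a low host $i$ for each tight $U$, and shrink so that the conditional entropy in (6) is exactly zero. Then restrict to the most frequent value of $S$. From here on, *large* means $\log|\Omega|\approx(m-1)n$.

On every large subset, any $m-1$ of the inputs have joint entropy $\approx(m-1)n$. Moreover, $T_k$ and $X_k$ determine each other, and the counts of Step 3 give $H(T_{k,W})\approx\alpha_k(W)\ell$.

Fix a tight $U$, and let $i'$ be the twin of its chosen host $i$. By (6), $\alpha_{i'}(U)=\alpha_i(U)$. Write $X=X_i$, $Y=X_{i'}$, $f(X)=T_{i,U}$ and $g(Y)=T_{i',U}$. Let $X_*$ be the list of the other inputs. Then $X_*$ determines $X+Y$, and $(g,X_*)$ determines $f$. Therefore
$$H(f\mid g,X+Y)=I(f;X_*\mid g,X+Y)\le I(Y;X_*\mid X+Y)\le I(Y;X_*)\approx0.$$

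Shrink so that $(g,X+Y)$ determines $f$. Next, discard the values of $X$ that occur fewer than $|\Omega|/(2|V|)$ times; this loses at most half of $\Omega$. Let $\Theta$ be the set of remaining pairs $(X,Y)$, so that $\log|\Theta|\approx2n$.

Within a fibre of $f$, the input $X$ is determined by $T_{i,U^c}$, and similarly for $g$. So Lemma 1 applies with $\log L\approx0$ and $\log M\approx\alpha_i(U^c)\ell$. Every remaining value of $X$ occurs often, so the set given by the lemma lifts to a large set of inputs. On it, $T_{i,U}$ determines $X_i+K_U$ for a subspace $K_U$ with
$$\dim K_U\lesssim\alpha_i(U^c)\ell.\tag{9}$$
We do this for each tight $U$ in turn.

Now let $k\ne i$. The list $T_{k,U}$ and the inputs other than $X_i,X_k$ determine $T_{i,U}$. They therefore determine $X_i+K_U$, and also $X_k+K_U$, because $S$ is fixed. Those other inputs are nearly independent of $X_k$. Hence
$$H(X_k+K_U\mid T_{k,U})\approx0\quad\text{for every host }k.\tag{10}$$

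Define
$$C_v=\bigcap_{U\text{ tight},\ v\notin U}K_U,\qquad C_W=\sum_{v\in W}C_v,\qquad\rho(W)=\lim\frac{\dim C_W}{\ell}.$$
Let $\xi=X_k+C_W$. By (10), $H(\xi\mid T_{k,\Gamma\setminus\{v\}})\approx0$ for each $v\in W$. For any $W_1,W_2\subseteq\Gamma$ we have
$$H(\xi\mid T_{k,W_1\cap W_2})\le H(\xi\mid T_{k,W_1})+H(\xi\mid T_{k,W_2})+I(T_{k,W_1};T_{k,W_2}\mid T_{k,W_1\cap W_2}).$$
The last term is $\approx0$, because $\alpha_k$ is additive. By induction, $H(\xi\mid T_{k,W^c})\approx0$. Since $H(\xi)\approx n-\dim C_W$, we obtain
$$\rho(W)\ge\alpha_k(W)\quad\text{for all }W\text{ and }k.\tag{11}$$
In particular, $\rho(\Gamma)=R$.

For tight $U$ we have $C_{U^c}\subseteq K_U$, so (9) and (11) give $\rho(U^c)=\alpha_i(U^c)$. By (6), this holds for every low host $i$. Equivalently, equality holds in (11) when $W$ is tight and $k$ is high. Equation (8) becomes
$$\rho'(U)+\rho(U^c)-R=\tfrac12\operatorname{cut}(U)+\mu_0(U).\tag{12}$$

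*Step 5: the functions $\nu$ and $\nu'$.* Put
$$\nu(W)=\sum_{v\in W}\rho(v)-\rho(W),\qquad\nu'(W)=\sum_{v\in W}\rho'(v)-\rho'(W).$$
These functions are nondecreasing and supermodular, because $\rho$ and $\rho'$ are submodular and vanish at $\emptyset$. Property (A) holds when $\mathcal Z$ is the kernel of the sum map $\bigoplus_vC_v\to V$.

By (7) and (11), $\rho(W)+\rho'(W)\ge h_k(W)$; for host 1, use its twin. Equality holds if $W=\Gamma$, or if $W$ is tight and $k$ is high. In particular, Claim 1 gives $\rho(v)+\rho'(v)=\bar h(v)$. This proves the first half of (B), with equality also for $W=\Gamma$. The second half follows by taking complements.

Finally, $\sigma(U)-\nu'(U)$ differs from the left side of (12) by an additive function. Also $\frac12\operatorname{cut}(U)=\frac12\sum_{v\in U}\deg(v)-e(U)$. This gives the first identity in (C). The second follows in the same way from (12) for $U^c$, since $\mu_0(U^c)=-\mu_0(U)$. $\blacksquare$

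Only $\nu$ is known to come from subspaces, and a code may divide the deficits between $\nu$ and $\nu'$ in different ways. We therefore form two families of subspaces from $\mathcal Z$, and use (C) to show that their direct sum has the right dimensions.

**Claim 4.** *If $\mathcal N$ has $C_{\rm half}=R$ over a field of characteristic $p$, then the configuration is almost representable in characteristic $p$.*

*Proof.* We use the objects of Claim 3, and write unions by juxtaposition. Let $\mathcal L(W)$ be the space of linear functionals on $\mathcal Z$ that vanish on $\mathcal Z(W^c)$. Then $\dim\mathcal L(W)\approx\sigma(W)\ell$ and $\mathcal L(WW')=\mathcal L(W)+\mathcal L(W')$.

A *block* is a single point, or the node of a flat together with the points of that flat. A block $U$ is a cone, and the complement of $abzU$ is a cone with apex $\tau$. By Claim 1, the sets
$$z,\quad U,\quad aU,\quad bU,\quad azU,\quad bzU,\quad abzU$$
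are all tight.

Let $F_U=\mathcal L(z)\cap\mathcal L(U)$, and let $G_U$ be the projection of $\mathcal Z(abzU)$ to the coordinate $z$. Their dimensions, divided by $\ell$, tend to
$$\varphi(U)=\sigma(z)+\sigma(U)-\sigma(zU),\qquad\gamma(U)=\nu(abzU)-\nu(abU).$$
Define $\varphi'$ and $\gamma'$ by the same formulas from $\sigma'$ and $\nu'$. We will show that the spaces $P_x=F_x\oplus G_x$ satisfy (2).

We first prove that every block satisfies
$$\varphi(U)\ge\gamma'(U),\qquad\varphi'(U)\ge\gamma(U).\tag{13}$$
Since $\sigma$ is submodular,
$$\varphi(U)\ge\sigma(z)+\sigma(U)-\sigma(azU)-\sigma(bzU)+\sigma(abzU).$$
Substitute (C). The additive terms cancel. So do the terms $e(\cdot)$, because there are no links between $a$ and $b$ or between $z$ and $U$. Thus
$$\varphi(U)\ge\nu'(U)-\nu'(azU)-\nu'(bzU)+\nu'(abzU).$$

Claim 1 gives $\nu_0(azU)=\nu_0(aU)$. On these two sets $\nu+\nu'=\nu_0$, and both $\nu$ and $\nu'$ are nondecreasing. Hence $\nu'(azU)=\nu'(aU)$, and likewise $\nu'(bzU)=\nu'(bU)$. Supermodularity gives $\nu'(aU)+\nu'(bU)-\nu'(U)\le\nu'(abU)$. This proves the first inequality in (13). The second is symmetric.

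*Flats.* Let $U$ be the block of a flat $y$. Take the low host for $U$ from the proof of Claim 1, with $\tau$ choosing two bundles and with $(z,b)$ assigned to $z$. Move the entry $d-d_y$ of $J$ from $a$ to $z$. The resulting host $k$ is still low for $U$, and $D_k(z)=2d-d_y$.

By Claim 1 and (B), $\sigma(z)+\sigma'(z)=\deg(z)=2d$. Applying (B) to $U$ and to $zU$ gives
$$\varphi(U)+\varphi'(U)\le2d+D_k(U)-D_k(zU)=d_y.$$
By (13), $\varphi(U)+\gamma(U)\le d_y$. For $x\in y$ we have $P_x\subseteq F_U\oplus G_U$. Hence
$$\dim\sum_{x\in y}P_x\lesssim d_y\ell.\tag{14}$$

*Points.* Let $B$ be a basis. Its frame contains every bundle inside $abB$. Assign the bundles outside this frame to ends outside $abB$, and put $J(\tau)=d$. This host has deficit zero on $abB$, so
$$\nu(abB)=\nu'(abB)=0.\tag{15}$$
For $x\in B$, Claim 1 gives $\nu_0(abzx)=(2d+2)-(3d+1)+d=1$. Together with (15), this gives $\gamma(x)+\gamma'(x)=1$. By (13),
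$$\dim P_x\gtrsim\ell.\tag{16}$$

*Bases.* We show that the sum maps on $\bigoplus_{x\in B}F_x$ and on $\bigoplus_{x\in B}G_x$ have kernels of dimension $o(\ell)$.

For the first map, take any tree frame, assign every other bundle meeting $B$ to its end in $B$, and let $J$ be the indicator of $B$. This host has deficit $\deg(x)=\sigma(x)+\sigma'(x)$ at each $x\in B$. By (B),
$$\sigma(B)+\sigma'(B)\ge\sum_{x\in B}\big(\sigma(x)+\sigma'(x)\big).$$
Both functions are subadditive, so $\sigma(B)=\sum_{x\in B}\sigma(x)$. The sum map on $\bigoplus_{x\in B}\mathcal L(x)$ therefore has a kernel of dimension $o(\ell)$. So does its restriction to $\bigoplus_{x\in B}F_x$.

For the second map, consider
$$\bigoplus_{x\in B}\mathcal Z(abzx)\longrightarrow\mathcal Z(abzB)\longrightarrow C_z,$$
where the first arrow adds and the second projects. If a tuple has sum zero, its entry indexed by $x$ vanishes at the coordinate $x$, and so lies in $\mathcal Z(abz)$. This space has dimension $o(\ell)$, since Claim 1 gives $\nu_0(abz)=0$. The second arrow has kernel $\mathcal Z(abB)$, which has dimension $o(\ell)$ by (15). So the composite has a kernel of dimension $o(\ell)$. It factors through a surjection onto $\bigoplus_{x\in B}G_x$, which proves the assertion.

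It follows that $\dim\sum_{x\in B}P_x\approx\sum_{x\in B}\dim P_x$. By (14) for the flat $\Pi$, the left side is $\lesssim d\ell$. With (16), this gives $\dim P_x\approx\ell$ for $x\in B$ and $\dim\sum_{x\in B}P_x\approx d\ell$. The bases cover $\Pi$, so (2) holds. $\blacksquare$

**Theorem 2.** *For every configuration there is an undirected sum-network in which each host has $2R$ links, for some integer $R$, such that the following are equivalent over every finite field of characteristic $p$:*

1. *$C_{\rm full}=2R$;*
2. *$C_{\rm half}=R$;*
3. *the configuration is almost representable in characteristic $p$.*

*If they fail, then $C_{\rm full}<2R$ and $C_{\rm half}<R$.*

*Proof.* Take the network $\mathcal N$. By (1) and Claim 3, $C_{\rm full}\le2C_{\rm half}\le2R$. So the first statement implies the second. The second implies the third by Claim 4, and the third implies the first by Claim 2. The last assertion follows from the same upper bounds. $\blacksquare$

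## V. An undirected sum-network which meets the cut-set bound only in characteristics from a given finite or co-finite set of primes

We use the classical configurations of Lazarson [20]. The claim below is a form of the known characteristic-dependent rank conditions (compare [21]), and we include its proof for completeness.

Let $q\ge1$ and $d=q+1$. The points are $x_0,\dots,x_q$, $\bar x_0,\dots,\bar x_q$ and $x_*$, with indices taken modulo $q+1$. Besides $\Pi$, the flats are:

1. $\{x_i,\bar x_i,x_*\}$, with $d_y=2$, for each $i$;
2. $\{\bar x_i\}\cup\{x_j:j\ne i\}$, with $d_y=q$, for each $i$.

The bases are:

1. $\{x_0,\dots,x_q\}$;
2. $\{x_*\}\cup\{x_j:j\ne i\}$, for each $i$;
3. $\{\bar x_i\}\cup\{x_j:j\ne i+1\}$, for each $i$.

The configuration $\mathcal C_1(q)$ has the additional flat $\{\bar x_0,\dots,\bar x_q\}$, with $d_y=q$. The configuration $\mathcal C_2(q)$ has this set as an additional basis instead.

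**Claim 5.** *If $p\mid q$, then $\mathcal C_1(q)$ is representable over $\mathbb F_p$, and $\mathcal C_2(q)$ is not almost representable in characteristic $p$. If $p\nmid q$, the same holds with the two configurations exchanged.*

*Proof.* Let $u_0,\dots,u_q$ be the standard basis of $\mathbb F_p^{q+1}$, and let $\mathbf 1$ be their sum. Assign $u_i$ to $x_i$, $\mathbf 1$ to $x_*$, and $\mathbf 1-u_i$ to $\bar x_i$. This satisfies the conditions common to both configurations. The vectors $\mathbf 1-u_i$ have determinant $\pm q$. Their rank is $q$ if $p\mid q$, and $q+1$ otherwise. This gives the representations.

Conversely, let $(P_x)$ satisfy (2) for the common flats and bases. Call two subspaces *close* if their intersection has codimension $o(\ell)$ in each. Closeness is preserved by sums and intersections.

Choose independent subspaces $A_i\subseteq P_{x_i}$ of codimension $o(\ell)$. Their direct sum $A$ is close to $\sum_xP_x$, so $P_{x_*}\cap A$ is close to $P_{x_*}$. By the bases of the second kind, each projection $P_{x_*}\cap A\to A_i$ has a kernel of dimension $o(\ell)$. Hence all these projections are injective on some subspace $Q$ of dimension $\approx\ell$.

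Identify the direct sum of the images of $Q$ with $Q\otimes\mathbb F_p^{q+1}$. Then $P_{x_i}$ is close to $Q\otimes u_i$, and $P_{x_*}$ is close to $Q\otimes\mathbf 1$. By the two kinds of flats, all but $o(\ell)$ dimensions of $P_{\bar x_i}$ lie in
$$\big(Q\otimes\langle u_i,\mathbf 1\rangle\big)\cap\big(Q\otimes\langle u_j:j\ne i\rangle\big)=Q\otimes(\mathbf 1-u_i).$$
Both spaces have dimension $\approx\ell$, so they are close. Thus $\dim\sum_iP_{\bar x_i}$ is $\approx q\ell$ if $p\mid q$, and $\approx(q+1)\ell$ otherwise. The first case excludes $\mathcal C_2(q)$, and the second excludes $\mathcal C_1(q)$. $\blacksquare$

**Theorem 3.** *Let $\mathcal P$ be a finite or co-finite set of primes. There are an integer $R$ and an undirected sum-network, in which every host has $2R$ links, such that the following holds over every finite field $\mathbb F$.*

- *If the characteristic of $\mathbb F$ is in $\mathcal P$, then $C_{\rm full}=2R$ and $C_{\rm half}=R$. Both are attained by linear codes with $l=1$.*
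- *Otherwise, $C_{\rm full}<2R$ and $C_{\rm half}<R$.*

*Proof.* If $\mathcal P$ is finite, let $q$ be the product of its elements and use $\mathcal C_1(q)$. If $\mathcal P$ is co-finite, let $q$ be the product of the missing primes and use $\mathcal C_2(q)$. An empty product is $1$. The first assertion follows from Claims 5 and 2, and the second from Claim 5 and Theorem 2. $\blacksquare$

## VI. Conclusion

The dependence of the capacity of a sum-network on the characteristic does not require directed links or a distinction between sources and terminals. With computing relays, it occurs for every finite or co-finite set of primes, and interaction and non-linear coding do not remove it. Consequently, no expression in the cuts, flows or tree packings of the graph alone gives the All-Reduce capacity of all such networks.

Two questions remain open. The full-duplex capacities of one network over two fields differ by a factor of at most two, and we do not know the largest possible ratio. Also, scaling the link capacities turns $2R$ into any positive rational number, but we do not know which rates can replace $2R$ in Theorem 3 when all links have unit capacity.
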